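# Orthogonal Congruence Rotation with Convergent Iterates and a Guaranteed Fraction of the Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kiers and Groenen gave a monotone algorithm for rotating a loading matrix to a maximal sum of congruences with a target. Under two assumptions, they proved that its steps tend to zero and that the stationary equations hold in the limit. Here a modified algorithm is derived for which more can be proven. For arbitrary data and from every start, the function value is monotone, the iterates converge to a single rotation, and every iterate attains at least 1/15 of the global supremum. The limit is stationary whenever the loading matrix has full column rank. The fraction, which depends on neither the size nor the conditioning of the data, is secured by an initial step that solves and rounds one semidefinite program. In contrast, the original algorithm with its Procrustes start can end at an arbitrarily small fraction of the maximum. It is also shown that guaranteeing a certain constant fraction below one is NP-hard.

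*Key words:* congruence, Procrustes rotation, majorization, semidefinite relaxation, approximation.

---

Two factors are usually given the same interpretation when their loadings are nearly proportional. Brokken (1983) therefore suggested rotating a loading matrix $A$ $(n\times r)$ towards a target $B$ $(n\times r)$ by maximizing the sum of the congruences between corresponding columns. Write $C=A'A$ and $w_l=A'b_l/\|b_l\|$, with $w_l=0$ if $b_l=0$. The criterion is

$$f(T)=\sum_{l=1}^r\phi_l(t_l),\qquad \phi_l(z)=\frac{w_l'z}{\|Az\|},\qquad T'T=I,\tag{1}$$

where $t_l$ is column $l$ of $T$, and $\phi_l(z)=0$ if $Az=0$. Let $f^*$ be the supremum of $f$. The set $J=\{l:w_l\ne0\}$ is taken to be nonempty, since otherwise $f=0$.

Kiers and Groenen (1996) replaced Brokken's Newton iteration by a majorization algorithm whose function values converge monotonically. They also proved that $T^{i+1}-T^i\to0$ and that the stationary equations hold in the limit. For this they assumed that no $w_l't_l^i$ tends to zero and that no $w_l$ is a dominant eigenvector of $C$. Their theorem allows a continuum of limit points, and it does not compare the limiting value with $f^*$.

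Later work supplies tools for the first of these issues. Monotone iterations over orthonormal matrices have been studied in general form (Breloy, Kumar, Sun, & Palomar, 2021; Li, 2023), and gradient inequalities are a standard way to exclude a continuum of limit points (Kurdyka, 1998; Absil, Mahony, & Andrews, 2005).

On the second issue, the closest results concern quadratic criteria. For these there are tests of global optimality (Gilman, Burer, & Balzano, 2022), approximation ratios independent of the dimension (Naor, Regev, & Vidick, 2014; Cory-Wright & Pauphilet, 2025), and hardness results (Shu, 2026). They do not cover (1), whose denominators can vary by a factor as large as the condition number of $A$. No constant ratio for (1) seems to be known.

The present paper addresses both issues. Call $T$ *regular* if $At_l\ne0$ for all $l\in J$. Let $\lambda_{\max}$ and $\lambda_+$ be the largest and the smallest positive eigenvalue of $C$. Arithmetic, square roots and matrix decompositions are treated as exact.

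**Theorem 1.** *For every $A$ and $B$ and every orthonormal start $T_s$, the algorithm below produces a number $K$ and orthonormal matrices $T^0,T^1,\dots$ with the following properties.*

*(a) $f(T^0)\ge f(T_s)$, and*
$$K/15\le f(T^0)\le f(T^1)\le\cdots\le f^*\le K.$$

*(b) $\sum_i\|T^{i+1}-T^i\|<\infty$, so the iterates converge to a single matrix.*

*(c) If the limit is regular, it is a stationary point of $f$. This is always so when $A$ has full column rank.*

*The bound $K$ and a rotation with value at least $K/15$ are obtained deterministically from one semidefinite program, solved to a fixed relative accuracy. Its size and the number of further operations are polynomial in $n$, $r$ and $\log(\lambda_{\max}/\lambda_+)$.*

Part (a) is the main contribution. Parts (a) and (b) need neither assumption of Kiers and Groenen, and the condition in (c) is weaker than their first assumption.

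The first section collects three inequalities. The second constructs a rotation with value at least $K/15$, and the third derives the iteration. The fourth summarizes the algorithm, and the fifth treats the worst case of the original algorithm and of polynomial algorithms in general. Convergence of the iterates is proven in the Appendix.

## Three Inequalities

Norms are Euclidean for vectors and Frobenius for matrices, and $X\preceq Y$ means that $Y-X$ is positive semidefinite. Define

$$\psi_l(z)=\|z\|^2\,|\phi_l(z)|.$$

This function is homogeneous of degree two. Note that $Az=0$ implies $w_l'z=0$.

**Lemma 1.** *Let $b$ and $u$ be unit vectors. For any $d$, let $v=(u+d)/\|u+d\|$, with $v=0$ if $u+d=0$. Then*

$$b'v\ge b'u+b'(I-uu')d-\tfrac52\|d\|^2.\tag{2}$$

*Proof.* Put $D=\|u+d\|$. From $u+d=Dv$ we obtain

$$v-u-(I-uu')d=(1-D)(v-u)+(1+u'd-D)u.$$

Here $|1-D|\le\|d\|$ and $\|v-u\|\le|1-D|+\|d\|\le2\|d\|$. Furthermore,

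$$1+u'd\le D\le\tfrac12(1+D^2)=1+u'd+\tfrac12\|d\|^2 .$$

The vector in the first display therefore has length at most $\frac52\|d\|^2$. □

The next lemma is the key to Theorem 1(a). It compares a vector $z$ with two others, obtained by removing and by stretching its component along $t$. If $A$ magnifies $t$ no more than it magnifies $z$, the average loss has a bound in which the conditioning of $A$ does not appear.

**Lemma 2.** *Let $\|t\|=1$, $z\ne0$, $0\le p\le\frac12$, $\rho=p/(1-p)$ and $\gamma=t'z$. Put $z_0=z-\gamma t$ and $z_1=z+\rho\gamma t$. For every symmetric $N$,*

$$p\,z_0'Nz_0+(1-p)\,z_1'Nz_1=z'Nz+\rho\gamma^2\,t'Nt.\tag{3}$$

*If $\|At\|\le\|Az\|/\|z\|$, then also*

$$p\,\psi_l(z_0)+(1-p)\,\psi_l(z_1)\ge\psi_l(z)-\rho\gamma^2\psi_l(t).\tag{4}$$

*Proof.* Equation (3) follows from $(1-p)\rho=p$ and $p+(1-p)\rho^2=\rho$.

Inequality (4) is trivial if $Az=0$. If $z$ is proportional to $t$, its left side equals $(1+\rho)\psi_l(z)$. In the remaining case, rescale $z$ and $A$ and choose the sign of $z$ so that $\|z\|=\|Az\|=1$ and $w_l'z\ge0$. Then $|\gamma|<1$ and $\|At\|\le1$.

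For $i=0,1$, put $d_i=\|Az_i\|$ and $a_i=\|z_i\|^2/d_i$. We have $|d_i-1|\le|\gamma|$, so $d_i>0$ and $\psi_l(z_i)=a_i|w_l'z_i|$. Because $\|z_0\|^2=1-\gamma^2$,

$$1-|\gamma|\le a_0\le1+|\gamma|.$$

Let $h=z'z_1=1+\rho\gamma^2$. Then $\|z_1\|\ge h$ and $(1-\gamma^2)h\le1$. By (3), also $pd_0^2+(1-p)d_1^2\le h$. The weights $p(1-\gamma^2)$ and $(1-p)h$ sum to one, so convexity of $x^{-1/2}$ gives

$$pa_0+(1-p)a_1\ge\frac{p(1-\gamma^2)}{d_0}+\frac{(1-p)h}{d_1/h}\ge\Big(p(1-\gamma^2)d_0^2+\frac{(1-p)d_1^2}{h}\Big)^{-1/2}\ge1 .$$

Thus $(1-p)a_1\ge1-pa_0\ge0$, and the left side of (4) is at least

$$pa_0\,w_l'z_0+(1-pa_0)\,w_l'z_1=w_l'z+\rho(1-a_0)\gamma\,w_l't .$$

Now use $w_l'z=\psi_l(z)$, $|1-a_0|\le|\gamma|$ and $|w_l't|=\|At\|\psi_l(t)\le\psi_l(t)$. □

The third lemma relates $\psi_l$ to a concave function. For $s>0$ and $X\succeq0$, define

$$\chi_{ls}(X)=\tfrac32\big(s\,w_l'Xw_l\,(\operatorname{tr}X)^2\big)^{1/3}-\tfrac12\,s\operatorname{tr}CX.\tag{5}$$

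**Lemma 3.** *If $\|t\|=1$, $\psi_l(t)>0$ and $\xi=(s\,t'Ct/\psi_l(t))^{1/3}$, then*

$$\chi_{ls}(tt')=\psi_l(t)\big(1-\tfrac12(\xi-1)^2(\xi+2)\big).\tag{6}$$

*Moreover, every $X\succeq0$ can be written as $\sum_{j=1}^rx_jx_j'$ with $\chi_{ls}(X)\le\sum_j\psi_l(x_j)$.*

*Proof.* Substitution gives $\chi_{ls}(tt')=\frac12\psi_l(t)(3\xi-\xi^3)$, which is (6). By homogeneity, $\chi_{ls}(xx')\le\psi_l(x)$ whenever $\psi_l(x)>0$. If $\psi_l(x)=0$, then $w_l'x=0$ and the same inequality is immediate.

For $X\ne0$ we use the decomposition of Sturm and Zhang (2003). Put $c=w_l'Xw_l/\operatorname{tr}X$ and take any factorization $X=\sum_jx_jx_j'$. The numbers $(w_l'x_j)^2-c\|x_j\|^2$ sum to zero. If two have opposite signs, a plane rotation of the two corresponding columns of $(x_1,\dots,x_r)$ makes one of them zero and preserves $X$. After at most $r-1$ rotations all are zero. Then

$$\chi_{ls}(X)=\tfrac32(sc)^{1/3}\operatorname{tr}X-\tfrac12s\operatorname{tr}CX=\sum_j\chi_{ls}(x_jx_j')\le\sum_j\psi_l(x_j).\qquad\square$$

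## Construction of a Start via Relaxation and Rounding

A *fractional rotation* is a finite list of vectors $x_j$, each with a label $l(j)\in\{1,\dots,r\}$, such that

$$\sum_jx_jx_j'\preceq I,\qquad\sum_{j:\,l(j)=l}\|x_j\|^2\le1\quad\text{for every }l.\tag{7}$$

Its value is $V=\sum_j\psi_{l(j)}(x_j)$. A *bounding system* consists of a matrix $M\succeq0$ and numbers $\nu_l\ge0$ such that

$$\psi_l(t)\le\nu_l+t'Mt\quad\text{for all }l\text{ and all unit vectors }t.\tag{8}$$

Its cost is $K=\operatorname{tr}M+\sum_l\nu_l$. Summing (8) over the columns of a rotation shows that $f^*\le K$.

We first compute such a pair with $V$ close to $K$, and then convert it into a rotation.

**Lemma 4.** *A fractional rotation and a bounding system with $V\ge.99K$ can be obtained from one semidefinite program, within the size and operation counts of Theorem 1.*

*Proof.* Let $\varepsilon=1/400$ and $\eta=\varepsilon/r$. With $C^+$ the Moore–Penrose inverse, let $\omega=\max_l(w_l'C^+w_l)^{1/2}$, the largest congruence that a single column can attain. Reflections can make the other congruences nonnegative, so $\omega\le f^*$.

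Let $\mathcal S$ consist of the numbers $1.1^i\eta\omega/\lambda_{\max}$, $i=0,1,\dots$, that do not exceed $\omega/(\eta^2\lambda_+)$. There are $O(\log(2r\lambda_{\max}/\lambda_+))$ of them. Over matrices $X_{ls}\succeq0$, with $l\in J$ and $s\in\mathcal S$, consider the problem

$$\text{maximize }\sum_{l,s}\chi_{ls}(X_{ls})\quad\text{subject to}\quad\sum_{l,s}X_{ls}\preceq I,\qquad\sum_s\operatorname{tr}X_{ls}\le1\quad(l\in J).\tag{9}$$

Constraints of this kind were used for quadratic criteria by Gilman et al. (2022).

For $a,b\ge0$, the condition $0\le u\le(ab^2)^{1/3}$ holds exactly when, for some $v$,

$$\begin{pmatrix}u&v\\v&a\end{pmatrix}\succeq0,\qquad\begin{pmatrix}v&u\\u&b\end{pmatrix}\succeq0.$$

Hence (9) is a bounded, strictly feasible semidefinite program, and it has no duality gap (Ben-Tal & Nemirovski, 2001). Only the constraints displayed in (9) contain constant terms. A feasible dual solution therefore provides $M_0\succeq0$ and $\nu_l^0\ge0$ with

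$$\chi_{ls}(X)\le\operatorname{tr}(M_0+\nu_l^0I)X\qquad(X\succeq0,\ l\in J,\ s\in\mathcal S).\tag{10}$$

Its objective value is $K_0=\operatorname{tr}M_0+\sum_l\nu_l^0$, where $\nu_l^0=0$ for $l\notin J$. We claim that

$$M=(1+\varepsilon)M_0,\qquad\nu_l=(1+\varepsilon)(\nu_l^0+\eta\operatorname{tr}M_0)+\eta\omega\tag{11}$$

is a bounding system. Only unit vectors with $\psi_l(t)>\eta\omega$ need to be checked.

Suppose first that $t'Ct\ge\eta^2\lambda_+$. Then $\psi_l(t)/t'Ct$ lies between $\eta\omega/\lambda_{\max}$ and $\omega/(\eta^2\lambda_+)$. The largest $s\in\mathcal S$ not exceeding it gives $.968\le\xi\le1$ in (6). Consequently $\chi_{ls}(tt')\ge.998\,\psi_l(t)\ge\psi_l(t)/(1+\varepsilon)$, and (10) yields

$$\psi_l(t)\le(1+\varepsilon)(\nu_l^0+t'M_0t).$$

Suppose next that $t'Ct<\eta^2\lambda_+$. The component of $t$ in the row space of $A$ then has length strictly between $0$ and $\eta$. Rescale it to length $\eta$, and rescale the null space component so as to obtain a unit vector $\tilde t$. Then $\psi_l(\tilde t)=\psi_l(t)$, and the first case applies to $\tilde t$. The sine of the angle between $t$ and $\tilde t$ is at most $\eta$, so $\tilde t\tilde t'-tt'\preceq\eta I$. Thus $\tilde t'M_0\tilde t\le t'M_0t+\eta\operatorname{tr}M_0$, which proves the claim.

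From (11) and $\omega\le f^*\le K$ we get $K\le(1+\varepsilon)^2K_0+\varepsilon K$. In particular, the optimum of (9) is at least $.99\,\omega$. Solve the program until the primal value $V_0$ satisfies $K_0\le(1+\varepsilon)V_0$. Decompose each $X_{ls}$ by Lemma 3, and give its vectors the label $l$. This produces a fractional rotation with at most $r^2|\mathcal S|$ vectors and

$$V\ge V_0\ge\frac{1-\varepsilon}{(1+\varepsilon)^3}K\ge(1-4\varepsilon)K=.99K.\qquad\square$$

The vectors of the fractional rotation will now be accepted or rejected one at a time. The two operations used are those that arise in conditioning a determinantal measure (see Lyons, 2003). Here they are weighted differently, so that their average is the identity, and they are applied in the order that Lemma 2 requires. The choice between them follows the method of pessimistic estimators (Raghavan, 1988).

**Lemma 5.** *Given a fractional rotation of value $V$ and a bounding system of cost $K$, polynomially many operations suffice to find an orthonormal $T_R$ with*

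$$f(T_R)\ge\frac{3V-K}{12\sqrt6}.$$

*Proof.* The procedure maintains a set $E$ of waiting indices, a matrix $L$, and the vectors $z_j=\frac12Lx_j$ for $j\in E$. It also maintains an orthonormal set of accepted vectors and the projector $P$ onto their orthogonal complement. Each label holds at most one accepted vector. Let $\beta_l$ be the value of $\psi_l$ at the vector held by $l$, or zero if there is none.

Initially all indices are waiting, no vector has been accepted, and $L=P=I$. We shall preserve the relation

$$\tfrac34LL'+\sum_{j\in E}z_jz_j'\preceq P,\tag{12}$$

which holds initially by (7). It implies $Pz_j=z_j$ and $LL'\preceq\frac43I$. With $m_j=\frac13\|x_j\|^2$, it follows that

$$\|z_j\|^2\le m_j\le\tfrac13,\qquad\sum_{j\in E}z_jz_j'\preceq\tfrac14LL'\preceq\tfrac13I.\tag{13}$$

Let $\pi_l$ be the product of $(1-m_j)^{1/2}$ over the waiting indices with label $l$. These $m_j$ sum to at most $\frac13$, so $\pi_l\ge\sqrt{2/3}$. Progress is measured by

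$$\Phi=\sqrt6\sum_l\pi_l\beta_l+\sum_{j\in E}\Big[\psi_{l(j)}(z_j)-\nu_{l(j)}\big(m_j-\|z_j\|^2\big)-\tfrac13z_j'Mz_j\Big].\tag{14}$$

*One step.* If a waiting vector is zero, delete its index. This preserves (12) and does not decrease $\Phi$. Otherwise choose $k\in E$ with the smallest ratio $\|Az_k\|/\|z_k\|$, and put

$$l=l(k),\qquad t=\frac{z_k}{\|z_k\|},\qquad y=\|z_k\|^2,\qquad p=1-\sqrt{1-y},\qquad\rho=\frac p{1-p}.$$

Because $y=p(2-p)\le\frac13$, we have $p<\frac15$, $p\ge\frac12y$ and $\rho\le\frac34y$. Remove $k$ from $E$, and carry out whichever of the following gives the larger $\Phi$.

- *Accept $t$.* Label $l$ now holds $t$, in place of any vector it held before. Replace $L$ by $(I-tt')L$ and $P$ by $P-tt'$.
- *Reject $t$.* Replace $L$ by $(I+\rho tt')L$.

After the removal of $k$, the left side of (12) is at most $P-ytt'$. Multiplying this matrix on both sides by $I-tt'$ gives $P-tt'$. Multiplying it on both sides by $I+\rho tt'$ gives $P$, since $(1+\rho)^2(1-y)=1$. Both choices therefore preserve (12).

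*The step does not decrease $\Phi$.* It suffices to show this for the average of the two outcomes, with weight $p$ for acceptance and $1-p$ for rejection. The change has three parts.

First, $\pi_l$ becomes $\pi_l^+=\pi_l/\sqrt{1-m_k}$. Since $y\le m_k$, we have $(1-p)\pi_l^+\ge\pi_l$. On average, the first term of (14) thus increases by at least

$$\sqrt6\,\pi_l^+p\,\psi_l(t)\ge2p\,\psi_l(t)\ge\psi_l(z_k).$$

Second, deleting the bracket with index $k$ changes $\Phi$ by at least $-\psi_l(z_k)+\frac13y\,t'Mt$.

Third, consider a remaining index $j$, and put $\gamma_j=t'z_j$. By the choice of $k$, Lemma 2 applies to $z_j$ and $t$. By (3), (4) and (8), the average change in the bracket with index $j$ is at least

$$\rho\gamma_j^2\Big(-\psi_{l(j)}(t)+\nu_{l(j)}-\tfrac13t'Mt\Big)\ge-\tfrac43\rho\gamma_j^2\,t'Mt .$$

Now $\sum_j\gamma_j^2\le\frac13$ by (13), and $\rho\le\frac34y$. These changes therefore sum to at least $-\frac13y\,t'Mt$. The sum of the three parts is nonnegative, as required.

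*Conclusion.* Initially $z_j=\frac12x_j$, so (7) gives

$$\Phi\ge\tfrac14V-\tfrac1{12}\sum_l\nu_l-\tfrac1{12}\operatorname{tr}M=\tfrac1{12}(3V-K).$$

Each step removes one index, and when $E$ is empty, $\Phi=\sqrt6\sum_l\beta_l$. Place each held vector in the column of its label, complete these columns to an orthonormal matrix, and reflect the columns with negative congruence. The resulting matrix $T_R$ has $f(T_R)\ge\sum_l\beta_l$. □

Lemmas 4 and 5 together give

$$f(T_R)\ge\frac{1.97}{12\sqrt6}\,K>\frac K{15}.\tag{15}$$

## Iteration via Majorization

The iteration needs a regular start. Any rotation can be made regular without decreasing $f$, as follows.

Suppose $l\in J$ and $At_l=0$. Then $w_l$ is orthogonal to $t_l$, and $Aw_l\ne0$. Premultiply $T$ by a rotation in the plane of $t_l$ and $w_l$ that turns $t_l$ towards $w_l$, and reflect the columns with negative congruence. For every small positive angle, congruence $l$ rises from zero to $\|w_l\|^2/\|Aw_l\|$. The nonzero columns of $AT$ stay nonzero for small angles, and their absolute congruences vary continuously. Repeated halving of the angle therefore finds a rotation with larger $f$ and fewer zero columns in $AT$. At most $r$ such corrections are needed, and none if $A$ has full column rank.

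Now let $T_c$ be regular, with columns $t_l^c$, and put $\sigma_l=\|At_l^c\|$. The gradient $G$ of $f$ at $T_c$ has columns

$$g_l=\sigma_l^{-1}w_l-\sigma_l^{-3}(w_l't_l^c)\,Ct_l^c\quad(l\in J),\qquad g_l=0\quad(l\notin J).\tag{16}$$

Define

$$\mu=\frac{\lambda_{\max}}{\min_{l\in J}\sigma_l^2}\ge1,\qquad\alpha=\max(10,3\sqrt r)\,\mu.\tag{17}$$

For $l\in J$, apply Lemma 1 with $b=b_l/\|b_l\|$, $u=At_l^c/\sigma_l$ and $d=A(t_l-t_l^c)/\sigma_l$. In this notation $g_l=\sigma_l^{-1}A'(I-uu')b$, so that $\|G\|\le\sqrt{r\mu}$. Summation over $l$ gives, for every orthonormal $T$,

$$f(T)\ge f(T_c)+\operatorname{tr}G'(T-T_c)-\tfrac52\mu\|T-T_c\|^2.\tag{18}$$

Hence $-f(T)$ is majorized by $-f(T_c)-\operatorname{tr}G'(T-T_c)+\frac12\alpha\|T-T_c\|^2$, with equality at $T_c$. On orthonormal matrices this function equals a constant minus $\operatorname{tr}(G+\alpha T_c)'T$. As in Kiers and Groenen (1996), it is minimized by one singular value decomposition: if $G+\alpha T_c=UDQ'$, the update is $T_+=UQ'$.

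Put $\Delta=T_+-T_c$. Comparing the majorizing function at $T_+$ and $T_c$ gives $\operatorname{tr}G'\Delta\ge\frac12\alpha\|\Delta\|^2$. With (18) and $\alpha\ge10\mu$, this yields

$$f(T_+)-f(T_c)\ge\tfrac14\alpha\|\Delta\|^2.\tag{19}$$

It also yields $\|\Delta\|\le2\|G\|/\alpha\le2/(3\sqrt\mu)$. Thus, for $l\in J$, column $l$ of $A\Delta$ has length at most $\frac23\sigma_l$. So $T_+$ is regular, and the update can be repeated.

## Schematic Summary of the Algorithm

*Step 1.* Compute $C$, the vectors $w_l$, and the set $\mathcal S$.

*Step 2.* Solve (9) until $K_0\le(1+\varepsilon)V_0$. Obtain $M$, $\nu_l$ and $K$ from (11).

*Step 3.* Decompose the matrices $X_{ls}$ by Lemma 3.

*Step 4.* Accept or reject the resulting vectors as in Lemma 5, and form $T_R$.

*Step 5.* Take whichever of $T_s$ and $T_R$ has the larger $f$, and make it regular. Call the result $T^0$, and set $i=0$.

*Step 6.* Compute $G$ and $\alpha$ at $T^i$ from (16) and (17).

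*Step 7.* Decompose $G+\alpha T^i=UDQ'$ and set $T^{i+1}=UQ'$. Increase $i$ by one and return to Step 6.

Theorem 1(a) follows from (15), (19) and $f^*\le K$. The statement on computation follows from Lemmas 4 and 5. Because (a) holds at every iteration, it is unaffected by the choice of a stopping rule.

## Worst-Case Performance

In the simulations of Kiers and Groenen, the Procrustes rotation was an excellent start. Nevertheless, it guarantees no positive fraction of the maximum, even when both of their assumptions hold.

**Theorem 2.** *For every $r\ge2$ and $k>1$ there are $A$ and $B$, with $A$ of full column rank, for which the Kiers–Groenen algorithm started at the Procrustes rotation stays at a value of at most $4f^*/k$.*

*Proof.* Let $e_0,\dots,e_{r+1}$ be the coordinate vectors of $\mathbb R^{r+2}$. For $l=1,\dots,r$, let column $l$ of $A$ be $k^{-l}e_l$, and let

$$b_l=k^l(e_{l-1}+2k\,e_l+k^2e_{l+1}).$$

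Then $\|b_l\|=k^lh$, where $h=(1+4k^2+k^4)^{1/2}$. The matrix $A'B$ is tridiagonal, with $2k$ on the diagonal and $k$ next to it. It is symmetric and positive definite, so the Procrustes rotation is $I$.

Write $q_l=w_l't_l$, which is positive at $T=I$. By their equation (23), the Kiers–Groenen update is the orthonormal polar factor of the matrix with columns

$$\sigma_l^{-1}w_l+2\sigma_l^{-1}q_l^{-1}\|w_l\|^2t_l+\sigma_l^{-3}q_l(\lambda_{\max}I-C)t_l .$$

At $T=I$ this matrix is $A'B/h$ plus a nonnegative diagonal matrix. Its polar factor is $I$, so the algorithm does not move. Their second assumption also holds, because $C$ is diagonal with distinct eigenvalues and each $w_l$ has at least two nonzero elements.

We have $f(I)=2rk/h$. The cyclic permutation that matches column $l+1$ of $A$ with $b_l$ has value at least $(r-1)k^2/h$. The ratio of the two values is at most $4/k$. □

As $k$ grows, the mean congruence returned in this example tends to zero, whereas that of the cyclic permutation tends to $1-1/r$.

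The next result shows that, unless P = NP, the fraction in Theorem 1 cannot be brought arbitrarily close to one in polynomial time. It rests on the following theorem of Petrank (1994). For some $\delta>0$, given a family of triples from a set of $m$ points, it is NP-hard to distinguish these two cases:

- some $m/3$ of the triples are pairwise disjoint;
- every pairwise disjoint subfamily has at most $(1-\delta)m/3$ triples.

The idea of encoding disjoint triples by orthogonal vectors is taken from Çivril and Magdon-Ismail (2009).

**Theorem 3.** *There is a constant $c<1$ such that it is NP-hard to distinguish $f^*\ge m$ from $f^*\le cm$, given a positive integer $m$ and rational $A$ and $B$. This holds even if $A$ is diagonal and nonsingular.*

*Proof.* We may assume that the triples are distinct, that there are at least $m/3$ of them, and that $m\ge2000/\delta$. Let $r$ be three times the number of triples, and take $A=\operatorname{Diag}(I_m,r^2I_{r-m})$. Identify the points with the first $m$ coordinates. For each triple, form three orthonormal targets by placing the columns of $\frac23\mathbf 1\mathbf 1'-I_3$ on its three coordinates.

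For targets from distinct intersecting triples, the inner product is a sum of one or two terms from $\{\frac19,-\frac29,\frac49\}$. Its absolute value is therefore at least $\frac19$.

In the first case, the targets of $m/3$ disjoint triples form an orthonormal basis for the first $m$ coordinates. Taking $t_l=b_l$ for these targets and completing $T$ gives $f(T)=m$.

In the second case, take any $T$. Let $\tau_l$ be the sum of squares of the last $r-m$ elements of $t_l$, and let $R=\{l:\tau_l<1/r\}$. Then $m=\sum_l(1-\tau_l)>|R|-1$, so $|R|\le m$. For $l\notin R$ we have $\|At_l\|\ge r^{3/2}$ and $b_l'At_l=b_l't_l\le1$. These columns together contribute at most one to $f$.

Call a column good if $\phi_l(t_l)>.999$. Since $\|At_l\|\ge1$, a good column has $b_l't_l>.999$, and hence $\|b_l-t_l\|<.045$. For two good columns,

$$|b_l'b_j|=|(b_l-t_l)'b_j+t_l'(b_j-t_j)|<.09<\tfrac19 .$$

Their triples are thus equal or disjoint, so at most $(1-\delta)m$ columns are good. It follows that

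$$f(T)\le.999m+.001(1-\delta)m+1\le(1-\delta/2000)\,m.\qquad\square$$

## Discussion

Theorems 1 and 3 show what kind of multiplicative guarantee is possible for Brokken's criterion. A constant fraction of the optimum can be secured for all data, and a polynomial approximation scheme is impossible unless P = NP. The best constant remains open. The value 1/15 is a worst-case bound and is not claimed to be sharp. For a particular data set, $f(T^i)/K$ is a certified fraction that may be much larger.

The global guarantee is due to the start $T_R$. Every monotone method inherits it when started there, including the original algorithm of Kiers and Groenen. Parts (b) and (c) of Theorem 1, however, have been proven only for the update given here.

Computing $T_R$ is considerably more expensive than computing a Procrustes rotation, and no simulations have been carried out. How often the new start improves on Procrustes or random starts for empirical loading matrices remains to be studied.

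## Appendix

This appendix proves parts (b) and (c) of Theorem 1 by the argument of Absil et al. (2005). If $A$ is rank deficient, $f$ may be discontinuous at an accumulation point and $\alpha$ may be unbounded. We therefore need an estimate that is free of $\alpha$, and a gradient inequality that does not require continuity at the boundary of the domain.

Write $\operatorname{skew}Y=\frac12(Y-Y')$. For regular $T$ with gradient $G$, put $\Gamma(T)=\|\operatorname{skew}(T'G)\|$. The stationary equations state that $T'G$ is symmetric, that is, $\Gamma(T)=0$.

In the update, $G+\alpha T_c=T_+H$, where $H=QDQ'$ is symmetric and has spectral norm at most $\alpha+\|G\|\le2\alpha$. Hence $T_c'G+\alpha I=H+T_c'\Delta H$. Taking skew parts gives

$$\Gamma(T_c)\le2\alpha\|\Delta\|.\tag{20}$$

Combining (19) and (20), we obtain

$$f(T^{i+1})-f(T^i)\ge\tfrac18\,\Gamma(T^i)\,\|T^{i+1}-T^i\|.\tag{21}$$

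We use the semialgebraic case of the inequality of Kurdyka (1998). If $F$ is a differentiable semialgebraic function on a bounded open semialgebraic set, there are $c_0,\delta_0>0$ and $\theta\in(0,1)$ such that $\|\nabla F\|\ge c_0F^\theta$ wherever $0<F<\delta_0$.

Let $f_\infty=\lim_if(T^i)$ and $\Pi(X)=X(X'X)^{-1/2}$. Define $F(X)=f_\infty-f(\Pi(X))$ on the set of $X$ for which $\|X'X-I\|<\frac12$ and $\Pi(X)$ is regular. This set is bounded, open and semialgebraic, and $F$ is smooth and semialgebraic on it. At an orthonormal $T$, the derivative of $\Pi$ is the orthogonal projection $Y\mapsto T\operatorname{skew}(T'Y)$. Therefore $\|\nabla F(T^i)\|=\Gamma(T^i)$.

Put $F_i=F(T^i)$. If some $F_i$ is zero, (19) shows that the iterates are constant from then on. Otherwise $0<F_i<\delta_0$ for all large $i$. For such $i$, concavity of $x^{1-\theta}$, (21) and Kurdyka's inequality give

$$F_i^{1-\theta}-F_{i+1}^{1-\theta}\ge(1-\theta)F_i^{-\theta}(F_i-F_{i+1})\ge\tfrac18(1-\theta)c_0\,\|T^{i+1}-T^i\|.$$

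The left side telescopes, which proves (b).

If the limit is regular, $\alpha$ remains bounded and $\Gamma$ is continuous at the limit. By (20), $\Gamma$ vanishes there. If $A$ has full column rank, every orthonormal matrix is regular. This proves (c). □
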